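# THE EXACT NUMBER OF LIMITS IN HIERARCHICAL FIXED POINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of minimizing $k$ convex functions with Lipschitz gradients, in order of priority, over the common fixed point set of firmly nonexpansive mappings held by the users of a network. The underlying space $H$ is a separable Hilbert space, and the data are accessed through exact evaluations. We determine the least number of nested limits, taken in norm, with which a method can solve every instance. Call the fixed point constraint level $0$ and the $j$th objective level $j$. If the last objective is strongly convex and $\dim H\ge k+1$, the answer is one plus the number of levels among $0,\dots,k-2$ at which no Hölder error bound is assumed. If the last objective is only convex and $\dim H\ge k+2$, or only strictly convex and $\dim H=\infty$, then level $k-1$ must be counted as well. A broadcast algorithm attains these numbers, and the lower bounds hold for all deterministic and randomized methods. In particular, without error bounds, the triple-hierarchical problem ($k=2$) in $\mathbb R^3$ has no algorithm that always converges to its solution. For $k=1$ and strictly convex objectives in infinite dimensions, no algorithm improves the known weak convergence to strong convergence. We also construct, for each $k\ge2$, a computable instance in $\mathbb R^k$ whose solution is not a $(k-1)$-fold limit of a computable family of points. Finally, we show that max-min fair bandwidth allocation for $K\ge2$ sources over general convex capacity regions requires exactly $K-1$ limits.

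**Key words.** distributed optimization, error bound, fixed point optimization algorithm, hierarchical optimization, max-min fairness, nonexpansive mapping, solvability complexity index

**AMS subject classifications.** 03E15, 47H09, 65K05, 90C25, 90C60

## 1. Introduction

This paper determines how many passages to the limit are needed to solve the hierarchical convex minimization problem,

$$\text{find } x\in S_k,\quad\text{where } S_0:=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big),\quad S_j:=\operatorname*{Argmin}_{S_{j-1}}f_j\quad(j=1,\dots,k).\tag{1.1}$$

Here $I:=\{1,\dots,K\}$ is a set of users, $T^{(i)}$ is a firmly nonexpansive mapping of a real Hilbert space $H$, and $f_j:=\sum_{i\in I}f_j^{(i)}$ is a sum of smooth convex functions. Only user $i$ can evaluate $T^{(i)}$ and $f_j^{(i)}$. We call the fixed point constraint *level $0$* and the minimization of $f_j$ *level $j$*.

The case $k=1$ is convex optimization over fixed point sets. If $f_1$ is strongly convex, the hybrid steepest descent method converges strongly [22]. If $f_1$ is only convex, there are finite-dimensional results on the distance from its iterates to $S_1$; see [23]. Iiduka [14] introduced incremental and broadcast algorithms for the networked problem. Without its conjugate gradient term, the incremental algorithm is

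$$x_n^{(i)}:=\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\Big(x_n^{(i-1)}-\lambda_n\nabla f_1^{(i)}\big(x_n^{(i-1)}\big)\Big)\quad(i\in I),\qquad x_{n+1}^{(0)}:=x_n^{(K)},\tag{1.2}$$

where the $x^{(i)}$ are anchor points, $\lambda_n\to0$, and $\alpha_n/\lambda_n\to0$. It converges weakly under strict convexity, boundedness, and step-size conditions [14, Theorem 3.1].

Algorithm (1.2) acts on the constraints, the objective, and the anchors at three different speeds. When $f_1$ has many minimizers over $S_0$, one would therefore expect it to select the one nearest to the mean of the anchors. That is an instance of (1.1) with $k=2$, a case known as *triple-hierarchical* optimization [12, 13]. Convergence results for such problems typically rely on one of the following:

(I) an additional condition on the generated sequence [12];

(II) an error bound or growth condition at a lower level [8, 16], a hypothesis that is also used to obtain convergent iterates when $k=1$ and $f_1$ is only convex [7];

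(III) an iterated limit, in which one parameter tends to zero before another [18].

It is natural to ask whether a better algorithm could do without all three, and what happens for larger $k$.

The main goal of this paper is to answer these questions for all algorithms at once. A *tower of height $N$* is a family of finite computations whose outputs $\Gamma_{n_1,\dots,n_N}$ satisfy

$$\lim_{n_N\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_N}\in S_k$$

on every instance. A tower of height one is a convergent algorithm in the usual sense. Towers go back to Doyle and McMullen [10], and the least possible height is the *solvability complexity index* of Hansen [11]; see also [4].

Let $J\subset\{0,\dots,k-1\}$ be the set of levels at which a Hölder error bound is assumed, with unknown constants and exponents. Define

$$N_1:=1+\big|\{0,\dots,k-2\}\setminus J\big|,\qquad N_2:=1+\big|\{0,\dots,k-1\}\setminus J\big|.\tag{1.3}$$

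For separable $H$ and limits in norm, Theorems 3.1 and 4.1 give the following least heights. They are the same for deterministic and randomized methods.

| Last objective $f_k$ | Space | Least height | Value for $J=\emptyset$ |
|---|---|---|---|
| strongly convex | $\dim H\ge k+1$ | $N_1$ | $k$ |
| convex | $\dim H\ge k+2$ | $N_2$ | $k+1$ |
| strictly convex | $\dim H=\infty$ | $N_2$ | $k+1$ |

The first row with $k=2$ shows that the double limit in (III) is unavoidable. An error bound at level $0$ removes it, whereas an error bound at level $1$ does not. The other rows with $k=1$ and $J=\emptyset$ show that the theorem in [14] is sharp in two respects: no algorithm can drop strict convexity, and no algorithm can replace weak by strong convergence.

Earlier negative results are of a different kind. Bolte and Pauwels [6] gave counterexamples for particular convex optimization methods. Zhang et al. [24] proved that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Their instance depends on that number, so their result does not exclude asymptotic convergence. Abernethy, Schapire, and Syed [1] showed that the level-by-level method for lexicographic maximization is stable on polytopes but can be unstable on compact convex sets. Neumann [19] studied the computability of fixed points of nonexpansive mappings, which concerns level $0$. To our knowledge, it was not known that finite-dimensional convex optimization can require arbitrarily many limits.

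The use of the Borel hierarchy to bound the heights of towers comes from computational spectral theory [9]. We need two new constructions. The first encodes one quantifier alternation in each *linear* objective, using Minkowski sums and convex hulls. The second realizes the resulting sets as fixed point sets in such a way that an exact evaluation almost surely reveals only finitely many bits of the instance.

The remaining sections are arranged as follows. Section 2 states the assumptions and defines towers. Section 3 presents a broadcast algorithm that attains the heights (1.3). Section 4 proves the matching lower bounds and a version for methods that know the data completely. Section 5 treats bandwidth allocation, and Section 6 gives concluding remarks.

## 2. Assumptions, Problem Formulation, and Preliminaries on Towers

Throughout, $H$ is a separable real Hilbert space, $\mathbb N:=\{1,2,\dots\}$, and $k,K\in\mathbb N$ are fixed. A mapping $T$ is *firmly nonexpansive* if $\|T(x)-T(y)\|^2\le\langle x-y,T(x)-T(y)\rangle$ for all $x,y$.

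**Assumption 2.1.**

(A1) Each $T^{(i)}\colon H\to H$ is firmly nonexpansive.

(A2) Each $f_j^{(i)}\colon H\to\mathbb R$ is convex and has a Lipschitz continuous gradient.

(A3) The set $S_k$ in (1.1) is nonempty.

**Problem 2.1.** *Under Assumption 2.1, find a point of $S_k$.*

Put $S_{-1}:=H$ and define the residuals

$$r_0(x):=\sum_{i\in I}\big\|x-T^{(i)}(x)\big\|^2,\qquad r_j(x):=f_j(x)-\min_{S_{j-1}}f_j\quad(j\ge1).$$

Level $j$ is *regular* if, for every bounded $D\subset H$, there are $c,p>0$ such that

$$\operatorname{dist}(x,S_j)\le c\,r_j(x)^p\qquad(x\in D\cap S_{j-1}).$$

For $J\subset\{0,\dots,k-1\}$, let $\mathcal P(J)$ be the class of instances of Problem 2.1 in which all levels in $J$ are regular. Let $\mathcal P_{\rm strict}(J)$ and $\mathcal P_{\rm strong}(J)$ be the subclasses in which $f_k$ is strictly convex and strongly convex, respectively.

**Definition 2.1.** A *query* at $x\in H$ returns the exact values of all $T^{(i)}(x)$, $f_j^{(i)}(x)$, and $\nabla f_j^{(i)}(x)$. A *procedure* for a class of instances makes finitely many queries on each instance and then outputs a point of $H$. Each query, the decision to stop, and the output are arbitrary functions of the previous answers.

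A *tower of height $N\ge1$* is a family of procedures $\Gamma_{n_1,\dots,n_N}$ indexed by $\mathbb N^N$. It *solves* the class if, on every instance, all the successive limits in

$$\Gamma:=\lim_{n_N\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_N}$$

exist in norm and $\Gamma\in S_k$.

In a *randomized* tower, the procedures also depend on a random seed, and their decisions are jointly measurable in the seed and the answers. We then require only that, on every instance, the successive limits exist in probability and $\Gamma\in S_k$ with probability at least $2/3$.

There is no restriction on memory, communication, or arithmetic. Thus height one covers methods with line searches, momentum, averaging, cutting planes, or finite inner loops.

We use the following facts from [3].

- If $T$ is firmly nonexpansive, then so is $\mathrm{Id}-T$. Moreover, $x_n\rightharpoonup x$ and $x_n-T(x_n)\to0$ imply $x\in\mathrm{Fix}(T)$.
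- Averages of firmly nonexpansive mappings are firmly nonexpansive, as are $1$-Lipschitz gradients of convex functions.
- If $g$ is continuous and convex, then $\mathrm{prox}_g$ is firmly nonexpansive with fixed point set $\operatorname{Argmin}g$. The Moreau envelope $x\mapsto\min_y\{g(y)+\frac12\|x-y\|^2\}$ is convex, has gradient $\mathrm{Id}-\mathrm{prox}_g$, and has the same minimizers as $g$.

Let $\Delta:=\{0,1\}^{\mathbb N}$ be the Cantor space, with a compatible metric bounded by $1$. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_d$ of the complements of $\Sigma^0_d$ sets, and $\Sigma^0_{d+1}$ of the countable unions of $\Pi^0_d$ sets. These classes increase with $d$ and are preserved by continuous preimages. The proofs of the lower bounds use three classical results.

**Proposition 2.1** [15, Theorems 22.3 and 22.4]. *For every $d\ge1$, there is a $\Sigma^0_d$ set $W\subset\Delta\times\Delta$ such that every $\Sigma^0_d$ subset of $\Delta$ equals $\{a:(c,a)\in W\}$ for some $c\in\Delta$. Moreover, some $\Pi^0_d$ subset of $\Delta$ is not $\Sigma^0_d$.*

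**Proposition 2.2** [15, Theorem 24.3]. *If $\Phi\colon\Delta\to\mathbb R$ is an $N$-fold iterated pointwise limit of continuous functions, then $\{\Phi<c\}$ and $\{\Phi>c\}$ are $\Sigma^0_{N+1}$ for every $c\in\mathbb R$.*

This follows by induction from the equivalence, valid for convergent real sequences,

$$\lim_nt_n<c\iff\exists m\ \forall n\ge m:\ t_n\le c-1/m.\tag{2.1}$$

**Proposition 2.3** [21, Theorems 3.23 and 3.25]. *If $M\subset H$ is weakly compact and $F$ is a nonempty closed face of $\overline{\operatorname{conv}}\,M$, then $F=\overline{\operatorname{conv}}(F\cap M)$.*

Indeed, $F$ is the closed convex hull of its extreme points by the Krein–Milman theorem. These are extreme points of $\overline{\operatorname{conv}}\,M$, so they lie in $M$ by Milman's theorem.

## 3. Broadcast Fixed Point Optimization Algorithm with Nested Limits

Given $\lambda_1,\dots,\lambda_k\in(0,1]$, user $i$ forms the private functions

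$$h_k^{(i)}:=f_k^{(i)},\qquad h_j^{(i)}:=f_j^{(i)}+\lambda_{j+1}h_{j+1}^{(i)}\quad(j=k-1,\dots,1).$$

The users then run the following procedure.

**Algorithm 3.1** (Hierarchical Broadcast Algorithm).

*Step 0.* The users share a fixed $x_0\in H$ and set $m:=0$ and $\bar m:=\lceil(\lambda_1\cdots\lambda_k)^{-2}\rceil$.

*Step 1.* User $i$ computes and broadcasts

$$x_{m+1}^{(i)}:=\tfrac12\Big(T^{(i)}(x_m)+x_m-\lambda_1\nabla h_1^{(i)}(x_m)\Big).$$

*Step 2.* Each user computes $x_{m+1}:=\frac1K\sum_{i\in I}x_{m+1}^{(i)}$. If $m+1=\bar m$, this point is the output. Otherwise, increase $m$ by one and return to Step 1.

The parameters are chosen according to the levels that are known to be regular.

**Assumption 3.1.** If $1\le l\le k-1$ and $l-1\in J$, then $\lambda_l:=\exp(-1/\lambda_{l+1})$. The remaining indices are $l_1<\dots<l_{N_1}=k$, and $\lambda_{l_s}:=1/n_s$ with $n_s\in\mathbb N$.

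The outputs of Algorithm 3.1 thus form a tower $\Gamma_{n_1,\dots,n_{N_1}}$.

**Theorem 3.1.** *Let $J\subset\{0,\dots,k-1\}$.*

(i) *Under Assumption 3.1, Algorithm 3.1 is a tower of height $N_1$ that solves $\mathcal P_{\rm strong}(J)$.*

(ii) *Fix $x^{(i)}\in H$ and append the level $f_{k+1}^{(i)}:=\frac12\|\cdot-x^{(i)}\|^2$. The same construction with $k+1$ levels is a tower of height $N_2$ that solves $\mathcal P(J)$. Its limit is the projection of $\frac1K\sum_{i\in I}x^{(i)}$ onto $S_k$.*

The theorem needs no boundedness assumption. The users need not know any Lipschitz constant, modulus of convexity, or Hölder exponent. For semialgebraic data in finite dimensions, every level is regular by the Łojasiewicz inequality [5, Corollary 2.6.7], and one limit suffices. The algorithm is designed to minimize the number of limits, and we make no claim about its speed.

Let us compare the theorem with known results. For $J=\emptyset$, it is an iterated form of the viscosity selection principle [2, 18]. The use of growth conditions to couple parameters is in the spirit of [8, 16]. What we need here is that each error bound can be used separately, whether or not the other levels are regular.

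### 3.1. Proof of Theorem 3.1

Part (ii) is part (i) applied with $k+1$ levels, so we prove (i). Let $f_k$ be $\sigma$-strongly convex. Then $h_j:=\sum_{i\in I}h_j^{(i)}$ is strongly convex with modulus $\mu_j:=\sigma\lambda_{j+1}\cdots\lambda_k$.

For $1\le j\le k$, let $z_j$ be the minimizer of $h_j$ over $S_{j-1}$. Let $z_0$ be the unique zero of the Lipschitz continuous, strongly monotone operator

$$G:=\sum_{i\in I}\big(\mathrm{Id}-T^{(i)}\big)+\lambda_1\nabla h_1 .$$

The point $z_j$ depends only on $\lambda_{j+1},\dots,\lambda_k$, and $z_k$ is the solution of Problem 2.1.

**Lemma 3.1.** *Let $0\le j\le k-1$, and let $y$ lie on the segment from $z_{j+1}$ to $z_j$. Then $y\in S_{j-1}$ and*

$$0\le r_j(y)\le\lambda_{j+1}\big(h_{j+1}(z_{j+1})-h_{j+1}(y)\big).\tag{3.1}$$

*Proof.* Both endpoints lie in the convex set $S_{j-1}$, so $y\in S_{j-1}$ and $r_j(y)\ge0$. For $j\ge1$, convexity and the minimality of $z_j$ give $h_j(y)\le h_j(z_{j+1})$. This is (3.1), because $r_j(z_{j+1})=0$.

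For $j=0$, monotonicity and $G(z_0)=0$ give $\langle G(y),z_0-z_1\rangle\le0$, and hence $\langle G(y),y-z_1\rangle\le0$. Since $z_1\in S_0$, firm nonexpansivity and convexity give

$$\langle G(y),y-z_1\rangle\ge r_0(y)+\lambda_1\big(h_1(y)-h_1(z_1)\big).\qquad\square$$

**Lemma 3.2.** *Let $0\le j\le k-1$ and fix $\lambda_{j+2},\dots,\lambda_k$. Then $z_j\to z_{j+1}$ as $\lambda_{j+1}\to0$.*

*Proof.* Write $h:=h_{j+1}$. By (3.1), $h(z_j)\le h(z_{j+1})$, so $z_j$ stays bounded. Since $h$ is bounded below, we also have $r_j(z_j)\to0$. Hence every weak cluster point $w$ of $z_j$ lies in $S_j$ and satisfies $h(w)\le h(z_{j+1})$. It follows that $z_j\rightharpoonup z_{j+1}$. Strong convexity gives

$$\frac{\mu_{j+1}}8\|z_j-z_{j+1}\|^2\le h(z_{j+1})-h\Big(\frac{z_j+z_{j+1}}2\Big).$$

The upper limit of the right-hand side is nonpositive, because $h$ is weakly lower semicontinuous. $\square$

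At a regular level, the other parameters need not be fixed.

**Lemma 3.3.** *Suppose that level $j\le k-1$ is regular. Consider a sequence of parameters along which $z_{j+1}$ is bounded and $\lambda_{j+1}^p/\mu_{j+1}\to0$ for every $p>0$. Then $\|z_j-z_{j+1}\|\to0$.*

*Proof.* Choose $y$ on the segment from $z_{j+1}$ to $z_j$ with $\|y-z_{j+1}\|=\min\{1,\|z_j-z_{j+1}\|\}$, and let $\bar y$ be its projection onto $S_j$. The points $y$, $\bar y$, and $z_{j+1}$ stay in a fixed ball. On this ball, $h_{j+1}$ has a Lipschitz constant $L$ that does not depend on the parameters.

By (3.1), $h_{j+1}(y)\le h_{j+1}(z_{j+1})$ and $r_j(y)\le L\lambda_{j+1}$. Regularity gives $\|y-\bar y\|\le c(L\lambda_{j+1})^p$ for fixed $c,p>0$. This tends to zero, since $\mu_{j+1}\le\sigma$. As $z_{j+1}$ minimizes $h_{j+1}$ over $S_j$,

$$\frac{\mu_{j+1}}2\|\bar y-z_{j+1}\|^2\le h_{j+1}(\bar y)-h_{j+1}(z_{j+1})\le h_{j+1}(\bar y)-h_{j+1}(y)\le Lc(L\lambda_{j+1})^p.$$

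Therefore $\|y-z_{j+1}\|\to0$, which proves the assertion. $\square$

*Proof of Theorem 3.1.* Put $l_0:=0$. We claim that, for $1\le s\le N_1$ and fixed $n_{s+1},\dots,n_{N_1}$,

$$z_{l_{s-1}}\to z_{l_s}\qquad(n_s\to\infty).\tag{3.2}$$

Lemma 3.2 gives $z_{l_s-1}\to z_{l_s}$. Suppose that $l_{s-1}\le j\le l_s-2$ and $z_{j+1}\to z_{l_s}$. Then $j\in J$ and $\lambda_{j+1}=\exp(-1/\lambda_{j+2})$. Since $e^{-1/t}\le t$, we have $\lambda_{j+2}\le\dots\le\lambda_{l_s}=1/n_s$. Hence $\mu_{j+1}\ge c'\lambda_{j+2}^k$ with $c'>0$ independent of $n_s$. Lemma 3.3 applies and gives $z_j\to z_{l_s}$. Downward induction on $j$ proves (3.2).

Steps 1 and 2 amount to $x_{m+1}=x_m-G(x_m)/(2K)$. Since $\lambda_1\le1/n_1$, each $\lambda_1\nabla h_1^{(i)}$ is $1$-Lipschitz for large $n_1$. Then $G/(2K)$ is firmly nonexpansive. It is also strongly monotone with modulus $\kappa:=\sigma\lambda_1\cdots\lambda_k/(2K)$. Consequently,

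$$\|x_{m+1}-z_0\|^2\le\|x_m-z_0\|^2-\frac1{2K}\langle G(x_m),x_m-z_0\rangle\le(1-\kappa)\|x_m-z_0\|^2.$$

As $n_1\to\infty$, we have $\kappa\bar m\to\infty$, and $z_0$ is bounded by (3.2). Thus the output converges to $z_{l_1}$. By (3.2), the subsequent limits are $z_{l_2},\dots,z_k$. $\square$

## 4. Lower Bounds for Arbitrary Optimization Algorithms

This section shows that the heights in Theorem 3.1 cannot be reduced.

**Theorem 4.1.** *Let $J\subset\{0,\dots,k-1\}$. The following hold for deterministic and randomized towers.*

(i) *If $\dim H\ge k+1$, every tower that solves $\mathcal P_{\rm strong}(J)$ has height at least $N_1$.*

(ii) *If $\dim H\ge k+2$, every tower that solves $\mathcal P(J)$ has height at least $N_2$.*

(iii) *If $\dim H=\infty$, every tower that solves $\mathcal P_{\rm strict}(J)$ has height at least $N_2$.*

Theorems 3.1 and 4.1 together give the table in Section 1. When $J=\emptyset$, all objectives in the hard instances are fixed linear or quadratic functions. Only one mapping is unknown, and its fixed point set lies in a known ball. For example, (iii) with $k=1$ holds for the single strictly convex function

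$$f_1(u,y)=u^2+\sum_{j\ge1}4^{-j}(y_j-2)^2\qquad\big((u,y)\in\mathbb R\times\ell^2\big).$$

The algorithms of [14], with the projection onto a bounding ball described there, converge weakly on all of these instances. No algorithm converges strongly to the solution on all of them.

### 4.1. Proof of Theorem 4.1

Let $\mathcal K_d$ be the space of nonempty compact convex subsets of $[0,1]^d$, with the Hausdorff metric. We write $\preceq$ for the lexicographic order and $\operatorname{lex}X$ for the least point of $X$ in this order.

The order is preserved by convex combinations, so $\operatorname{lex}\operatorname{conv}(X\cup Y)$ is the smaller of $\operatorname{lex}X$ and $\operatorname{lex}Y$. For positive weights with $\sum_nw_n\le1$, we also have

$$\operatorname{lex}\sum_nw_nX_n=\sum_nw_n\operatorname{lex}X_n.\tag{4.1}$$

Indeed, a point $\sum_nw_nx_n$ of the Minkowski series minimizes a coordinate exactly when every $x_n$ minimizes that coordinate over $X_n$. Applying this to the coordinates in turn gives (4.1).

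We first show that a tie between two lexicographic minima in $\mathbb R^d$ can express any $\Pi^0_d$ condition.

**Lemma 4.1.** *Let $d\ge1$, and let $A\subset\Delta$ be $\Pi^0_d$. There are continuous maps $X,Y\colon\Delta\to\mathcal K_d$ such that, for all $a\in\Delta$,*

(a) *the first coordinate of $\operatorname{lex}Y(a)$ is $0$;*

(b) *$\operatorname{lex}Y(a)\preceq\operatorname{lex}X(a)$, with equality if and only if $a\in A$.*

*For any such maps, $Z(a):=\operatorname{conv}\big((X(a)\times\{0\})\cup(Y(a)\times\{1\})\big)$ satisfies*

$$\operatorname{lex}Z(a)=\begin{cases}(\operatorname{lex}Y(a),0)&(a\in A),\\ (\operatorname{lex}Y(a),1)&(a\notin A).\end{cases}\tag{4.2}$$

*Proof.* Formula (4.2) follows directly from (b). We construct $X$ and $Y$ by induction on $d$. For $d=1$, the set $A$ is closed, and we take $X(a):=\{\operatorname{dist}(a,A)\}$ and $Y(a):=\{0\}$, with $\operatorname{dist}(a,\emptyset):=1$.

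Now let $A$ be $\Pi^0_{d+1}$. Write $\Delta\setminus A=\bigcup_nA_n$, where each $A_n$ is $\Pi^0_d$, and let $X_n,Y_n,Z_n$ correspond to $A_n$. Define

$$X:=\sum_n2^{-n}(Y_n\times\{1\}),\qquad Y:=\sum_n2^{-n}Z_n.$$

These series converge uniformly and define continuous maps into $\mathcal K_{d+1}$. By (4.1) and (4.2), property (a) holds, and

$$\operatorname{lex}X(a)-\operatorname{lex}Y(a)=\Big(0,\dots,0,\sum_{n:\,a\in A_n}2^{-n}\Big).$$

The last coordinate is nonnegative and vanishes exactly when $a\in A$. $\square$

Next we use such ties to decide which points remain feasible for the last level. Let $E$ be a separable Hilbert space, and write the points of $\mathbb R^d\times E$ as $(u,y)$.

**Lemma 4.2.** *Let $A_1,A_2,\dots$ be $\Pi^0_d$ subsets of $\Delta$. Let $B\subset E$ be nonempty, compact, and convex, and let $(p_j)\subset E$ be a bounded sequence whose weak cluster points lie in $B$. Put*

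$$Q(a):=\overline{\operatorname{conv}}\big(B\cup\{p_j:a\in A_j\}\big).$$

*There are uniformly bounded, nonempty, closed convex sets $F_0(a)\subset\mathbb R^d\times E$, continuous in $a$ for the Hausdorff metric, with the following property. If $F_s(a)$ is the set of minimizers of $u_s$ over $F_{s-1}(a)$ for $s=1,\dots,d$, then*

$$F_1(a)=F_0(a)\cap\{u_1=0\},\qquad F_d(a)=\{v(a)\}\times Q(a)$$

*for some $v(a)\in\mathbb R^d$.*

*Proof.* Take $X_j,Y_j$ for $A_j$ from Lemma 4.1, and define

$$\tilde Y:=\sum_n2^{-n}Y_n,\qquad\tilde X_j:=2^{-j}X_j+\sum_{n\ne j}2^{-n}Y_n,\qquad v(a):=\operatorname{lex}\tilde Y(a).$$

By (4.1), $v(a)\preceq\operatorname{lex}\tilde X_j(a)$, with equality exactly when $a\in A_j$. Set

$$M(a):=\big(\tilde Y(a)\times B\big)\cup\bigcup_j\big(\tilde X_j(a)\times\{p_j\}\big),\qquad F_0(a):=\overline{\operatorname{conv}}\,M(a).$$

The maps $\tilde X_j$ converge uniformly to $\tilde Y$. They are therefore equicontinuous, and $F_0$ is continuous.

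Every sequence in $M(a)$ has a subsequence that either stays in one of the compact pieces or converges weakly to a point of $\tilde Y(a)\times B$. Thus $M(a)$ is weakly compact. Each $F_s(a)$ is a nonempty closed face of $F_0(a)$, so Proposition 2.3 gives

$$F_s(a)=\overline{\operatorname{conv}}\big(F_s(a)\cap M(a)\big).\tag{4.3}$$

In particular, the lexicographically least value of $u$ on $F_0(a)$ is attained on $M(a)$. It therefore equals $v(a)$, whose first coordinate is $0$. Finally,

$$F_d(a)\cap M(a)=\{v(a)\}\times\big(B\cup\{p_j:a\in A_j\}\big),$$

and (4.3) completes the proof. $\square$

An exact evaluation could in principle reveal the whole parameter $a$. The next two lemmas prevent this. Let $\Omega:=\Delta\times\Delta$. We call a family $(C_\omega)_{\omega\in\Omega}$ of nonempty closed convex subsets of $H$ *admissible* if it is uniformly bounded and

$$\omega_n\to\omega,\quad x_n\in C_{\omega_n},\quad x_n\rightharpoonup x\quad\Longrightarrow\quad x\in C_\omega.$$

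**Lemma 4.3.** *For every admissible family, there are continuous convex functions $g_\omega\ge0$ with zero sets $C_\omega$ such that $T_\omega:=\mathrm{prox}_{g_\omega}$ and the Moreau envelopes $\hat g_\omega$ have the following properties.*

(a) *$T_\omega(x)$ and $\hat g_\omega(x)$ are jointly continuous in $(\omega,x)$.*

(b) *If $x\notin C_\omega$, then $T_{\omega'}(x)=T_\omega(x)$ and $\hat g_{\omega'}(x)=\hat g_\omega(x)$ for all $\omega'$ near $\omega$.*

*Proof.* Let all $C_\omega$ lie in the ball of radius $\rho$ about $0$. Let $U_n(\omega)$ consist of the $\omega'$ that agree with $\omega$ in the first $n$ digits of both components. Define

$$D_{\omega,n}:=\overline{\operatorname{conv}}\bigcup_{\omega'\in U_n(\omega)}C_{\omega'},\qquad g_\omega(x):=\sup_{n\in\mathbb N}2^{-n}\operatorname{dist}(x,D_{\omega,n})^2 .$$

Then $g_\omega$ is convex and $0\le g_\omega\le\operatorname{dist}(\cdot,C_\omega)^2$. Hence it is continuous, and its value and gradient vanish on $C_\omega$.

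If $x\notin C_\omega$, choose $w\in H$ and $c\in\mathbb R$ with $\sup_{C_\omega}\langle w,\cdot\rangle<c<\langle w,x\rangle$. Admissibility and weak compactness show that $\langle w,\cdot\rangle\le c$ on $D_{\omega,n}$ for large $n$. Thus $g_\omega(x)>0$.

For $\omega'\in U_n(\omega)$, the first $n$ terms in the definitions of $g_\omega$ and $g_{\omega'}$ coincide. All later terms are at most $2^{-n}(\|x\|+\rho)^2$. So $g_\omega$ depends continuously on $\omega$, uniformly on bounded sets. The proximal problem is strongly convex and $T_\omega$ is nonexpansive, so (a) follows.

If $y\notin C_\omega$, one term of $g_\omega$ is bounded below by a positive constant near $y$. For large $n$, it exceeds there all terms after the $n$th. Hence

$$y\notin C_\omega\ \Longrightarrow\ g_{\omega'}=g_\omega\text{ on a fixed neighborhood of }y\text{, for all }\omega'\text{ near }\omega.\tag{4.4}$$

Now let $x\notin C_\omega$ and $y:=T_\omega(x)$. Since $x-y\in\partial g_\omega(y)$ and $\partial g_\omega=\{0\}$ on $C_\omega$, we have $y\notin C_\omega$. By (4.4), $y$ is a local minimizer of $g_{\omega'}+\frac12\|x-\cdot\|^2$ for all $\omega'$ near $\omega$, with an unchanged value. By convexity it is the global minimizer. This proves (b). $\square$

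Let $\nu$ be the fair-coin measure on $\Delta$, and put $\varphi(b):=\sum_n2^{-n}b_n$. The function $\varphi$ is continuous and is uniformly distributed on $[0,1]$ under $\nu$.

**Lemma 4.4.** *Consider instances indexed by $\omega=(a,b)\in\Omega$, and let $O_\omega(x)$ be the answer to a query at $x$. Suppose that $O_\omega(x)$ is jointly continuous. Suppose also that, for every $a$ and $x$, the map $\omega\mapsto O_\omega(x)$ is constant near $(a,b)$ for $\nu$-almost every $b$.*

*Let a tower of height $N$ solve these instances, with limit $\Gamma(a,b)$, and let $\psi\colon H\to\mathbb R$ be bounded and continuous. Then*

$$\Phi(a):=\int\mathbb E\,\psi\big(\Gamma(a,b)\big)\,d\nu(b)$$

*is an $N$-fold iterated pointwise limit of continuous functions of $a$.*

*Proof.* Fix one procedure of the tower and one value of the seed, and denote the output by $\gamma(a,b)$. Call an answer to $x$ *stable* if $\omega\mapsto O_\omega(x)$ takes this value on a nonempty open set. Since $\Omega$ has a countable base, each $x$ has only countably many stable answers. Hence the set $R$ of queries that the procedure can make after receiving only stable answers is countable.

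Fix $a$. For almost every $b$, each of the maps $\omega\mapsto O_\omega(x)$, $x\in R$, is constant near $(a,b)$. For such $b$, induction along the run shows that every query on the instance $(a,b)$ belongs to $R$. The run is finite, so the entire run is the same for all $\omega$ near $(a,b)$.

It follows that $\gamma(a,\cdot)$ is measurable for the completion of $\nu$. It also follows that, if $a_n\to a$, then $\gamma(a_n,b)\to\gamma(a,b)$ for almost every $b$. By dominated convergence, $a\mapsto\int\psi(\gamma(a,b))\,d\nu(b)$ is continuous.

Averaging over the seed preserves continuity. By Fubini's theorem, the functions

$$a\mapsto\int\mathbb E\,\psi\big(\Gamma_{n_1,\dots,n_N}(a,b)\big)\,d\nu(b)$$

are therefore continuous. Because $\psi$ is bounded and continuous, each of the $N$ limits commutes with the expectation and with the integral. $\square$

*Proof of Theorem 4.1.* We may assume that the asserted lower bound is at least $2$. A tower can be made higher by adding dummy indices, so it suffices to exclude a height one less than this bound.

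Choose levels $j_1<\dots<j_d$ as follows. In (i), take the elements of $\{0,\dots,k-2\}\setminus J$ followed by $k-1$, so that $d=N_1\ge2$. In (ii) and (iii), take the elements of $\{0,\dots,k-1\}\setminus J$, so that $d=N_2-1\ge1$. In all cases, $d\le k$.

Let $E$ be $\mathbb R$, $\mathbb R^2$, and $\ell^2$ in the three cases, respectively. Identify $\mathbb R^d\times E$ with a subspace of $H$, and in (iii) with $H$ itself. The coordinates $u$ and $y$ extend to $H$ by orthogonal projection.

For sets $A_j$, $B$ and points $p_j$ to be specified below, apply Lemma 4.2 and put

$$C_{(a,b)}:=F_1(a)+(\varphi(b),0,\dots,0).$$

This family is admissible, because $F_0$ and $\varphi$ are continuous and $F_1(a)=F_0(a)\cap\{u_1=0\}$. Using Lemma 4.3, define an instance for each $\omega\in\Omega$.

- If $j_1=0$, put $T^{(1)}:=T_\omega$. If $j_1\ge1$, put $f_{j_1}:=\hat g_\omega$.
- Put $f_{j_s}:=u_s$ for $2\le s\le d$.
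- Let all other mappings be $\mathrm{Id}$, and let all other $f_j$ with $j<k$ be $0$.
- The function $f_k$ is given below and does not depend on $\omega$. Put $f_j^{(i)}:=f_j/K$.

Every level $j<k$ outside $\{j_1,\dots,j_d\}$ is regular, since $S_j=S_{j-1}$. Moreover, $S_{j_1}=C_\omega$, and

$$S_{k-1}=\{\bar v\}\times Q(a)\quad\text{for some }\bar v\in\mathbb R^d.$$

Condition (A3) holds by weak compactness. For fixed $a$ and $x$, the relation $x\in C_{(a,b)}$ forces $\varphi(b)=u_1(x)$, an event of probability zero. Lemma 4.3 therefore shows that Lemma 4.4 applies.

(i) Let $A$ be $\Pi^0_d$ but not $\Sigma^0_d$. Take $A_j:=A$ for all $j$, $B:=\{1\}$, $p_1:=0$, $p_j:=1$ for $j\ge2$, and $f_k:=\|\cdot\|^2$. Then $Q(a)=[0,1]$ if $a\in A$, and $Q(a)=\{1\}$ otherwise. The solution has $y=0$ in the first case and $y=1$ in the second.

We check that level $k-1$ is regular, since it may belong to $J$. The set $S_{k-2}$ is a translate of $F_{d-1}(a)$. By (4.3), it is the closed convex hull of a bounded set of points that agree in $u_1,\dots,u_{d-1}$ and have $y\in\{0,1\}$. It is thus a polytope, and linear minimization over a polytope satisfies an error bound with $p=1$. Hence all instances belong to $\mathcal P_{\rm strong}(J)$.

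Suppose that a tower of height $d-1$ solves them. Let $\psi$ be the coordinate $y$ truncated to $[0,1]$. Then $\Phi\le1/3$ on $A$ and $\Phi\ge2/3$ elsewhere. By Lemma 4.4 and Proposition 2.2, $A=\{\Phi<1/2\}$ is $\Sigma^0_d$, a contradiction.

(ii) Let $W$ be the $\Sigma^0_{d+1}$ set from Proposition 2.1, and let $a\mapsto(a',a'')$ be a homeomorphism of $\Delta$ onto $\Delta\times\Delta$. Choose $\Pi^0_d$ sets $A_j$ such that

$$\bigcup_{j\text{ even}}A_j=\{a:(a',a)\in W\},\qquad\bigcup_{j\text{ odd}}A_j=\{a:(a'',a)\in W\}.$$

Take $B:=[-1,1]\times\{0\}$, $p_j:=((-1)^j,-2^{-j})$, and $f_k:=y_2$. If $a\in\bigcup_jA_j$ and $m$ is the least index with $a\in A_m$, the unique solution has $y=p_m$.

Suppose that a tower of height $d$ solves these instances. Let $\psi$ be $y_1$ truncated to $[-1,1]$. Then

$$\Phi(a)\ge\tfrac13\ \text{ if }m\text{ is even},\qquad\Phi(a)\le-\tfrac13\ \text{ if }m\text{ is odd}.\tag{4.5}$$

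By Lemma 4.4 and Proposition 2.2, the sets $\{\Phi<1/3\}$ and $\{\Phi>-1/3\}$ are $\Sigma^0_{d+1}$. They are therefore the sections of $W$ at some points $a'$ and $a''$, respectively. For the corresponding $a$,

$$a\in\bigcup_{j\text{ even}}A_j\iff\Phi(a)<\tfrac13,\qquad a\in\bigcup_{j\text{ odd}}A_j\iff\Phi(a)>-\tfrac13 .$$

At least one of the two inequalities holds, so $m$ exists. Either parity of $m$ now contradicts (4.5).

(iii) Let $A$ be $\Pi^0_{d+1}$ but not $\Sigma^0_{d+1}$, and write $\Delta\setminus A=\bigcup_jA_j$ with $\Pi^0_d$ sets $A_j$. Take $B:=\{0\}$, let $p_j:=e_j$ be the unit vectors of $\ell^2$, and put

$$f_k(u,y):=\|u\|^2+q(y),\qquad q(y):=\sum_j4^{-j}(y_j-2)^2.$$

This function is strictly convex and has a Lipschitz continuous gradient.

If $a\in A$, then $Q(a)=\{0\}$ and the solution has $y=0$. Otherwise, let $m$ be the least index with $a\in A_m$. We have

$$\langle\nabla q(e_m),-e_m\rangle=2\cdot4^{-m}>0,\qquad\langle\nabla q(e_m),e_j-e_m\rangle=2\cdot4^{-m}-4\cdot4^{-j}>0\quad(j>m).$$

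Thus $e_m$ minimizes $q$ over $Q(a)$, and the solution has $\|y\|=1$.

Suppose that a tower of height $d$ solves these instances, and take $\psi:=\min\{\|y\|,1\}$. As in (i), $A=\{\Phi<1/2\}$. This set is $\Sigma^0_{d+1}$, a contradiction. $\square$

**Remark 4.1.** If $0\notin J$, $K\ge2$, and one more dimension is available, the hard instances can be chosen so that every $T^{(i)}$ is a *metric projection*. In $H\times\mathbb R$, let user 1 project onto the epigraph of $g_\omega$ and user 2 onto $H\times\{0\}$. Then $S_0=C_\omega\times\{0\}$. Add the square of the new coordinate to $f_k$.

The first projection is jointly continuous in $\omega$ and the query point, because $g_\omega$ varies continuously, uniformly on bounded sets. Suppose that it sends $(x,t)$ to $(w,s)$, where $x\notin C_\omega$. Normals to the epigraph over $C_\omega$ are vertical, so $w\notin C_\omega$. By (4.4), the epigraph is unchanged near $(w,s)$ when $\omega$ is perturbed, and hence so is the projection of $(x,t)$. The proof above therefore applies. Exact projections onto the individual constraint sets do not reduce the number of limits.

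### 4.2. Analysis of methods that know the data

In Theorem 4.1, the instance on which a method fails depends on the method. We now give one instance that defeats all programs, including those written with full knowledge of the data. A mapping or an indexed family of points is *computable* if a single program approximates its values to any prescribed accuracy.

**Theorem 4.2.** *For every $k\ge2$, there is a computable firmly nonexpansive mapping $T\colon\mathbb R^k\to\mathbb R^k$, with nonempty compact fixed point set, that has the following property. Let $x^\star$ solve Problem 2.1 with $K=1$, $T^{(1)}=T$, $f_j(x)=x_j$ for $j<k$, and $f_k(x)=\|x\|^2$. Then $x^\star$ is not a $(k-1)$-fold iterated limit of any computable family of points.*

For $k=2$, this is a problem in the plane whose solution is not the limit of any computable sequence. In particular, Algorithm (1.2) does not converge to it for any computable step sizes, anchor, and initial point.

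*Proof.* In this proof, $\Sigma^0_d$ and $\Pi^0_d$ denote the arithmetical classes of subsets of $\mathbb N$. By the hierarchy theorem [20, Chapter 14], some $A\subset\mathbb N$ is $\Pi^0_k$ but not $\Sigma^0_k$.

The construction in Lemma 4.1 is effective for $a\in\mathbb N$. A $\Pi^0_1$ set has the form $\{a:\forall n\ R(a,n)\}$ with $R$ decidable. For it, take $Y(a):=\{0\}$ and $X(a):=\{\sum_{n:\,\neg R(a,n)}2^{-n}\}$. The induction step uses only convex hulls and Minkowski series with geometric tails. We thus obtain sets $Z(a)\in\mathcal K_{k+1}$ that satisfy (4.2) for $A$, together with a program that approximates them by rational polytopes to any Hausdorff accuracy.

The set $Z:=\sum_{a\in\mathbb N}3^{-a}Z(a)$ can be approximated in the same way, so its metric projection $P_Z$ is computable. By (4.1), the first coordinate of $\operatorname{lex}Z$ is $0$ and the last is

$$\tau:=\sum_{a\notin A}3^{-a}.$$

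Let $T(x)$ consist of the last $k$ coordinates of $P_Z(0,x)$. Then $\mathrm{Id}-T$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}((0,x),Z)^2$, whose minimum is $0$. Hence $T$ is firmly nonexpansive and $\mathrm{Fix}(T)=\{x:(0,x)\in Z\}$. Since $Z$ lies in the nonnegative orthant, $x^\star_k=\tau$.

Suppose that $\tau$ is a $(k-1)$-fold iterated limit of a computable family. Strict comparisons between members of that family and rational numbers are $\Sigma^0_1$. By (2.1) and induction, the relations $\tau<c$ and $\tau>c$ are $\Sigma^0_k$ in the rational number $c$.

Two numbers of the form $\sum_n\varepsilon_n3^{-n}$, $\varepsilon_n\in\{0,1\}$, that differ in one of their first $a$ digits are at least $3^{-a}/2$ apart. Therefore $a\in A$ if and only if $\tau$ belongs to a certain finite union of open rational intervals, computable from $a$. This makes $A$ a $\Sigma^0_k$ set, a contradiction. $\square$

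## 5. Application to Network Bandwidth Allocation

Let $K$ sources share a nonempty capacity region

$$C=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big)\subset[0,1]^K,$$

where the $T^{(i)}\colon\mathbb R^K\to\mathbb R^K$ are firmly nonexpansive. We assume that rates can always be lowered: $x\in C$ and $0\le x'\le x$ imply $x'\in C$. A query returns the values $T^{(i)}(x)$.

The *max-min fair allocation* is the point of $C$ whose coordinates, sorted in increasing order, form the lexicographically largest vector. For linear link constraints, it is a limit of utility-maximizing allocations [17], which are the allocations computed in [14, Section 5]. General convex regions behave differently.

**Theorem 5.1.** *For $K\ge2$, the least height of a deterministic or randomized tower that finds the max-min fair allocation on all such instances is $K-1$.*

Thus no convergent algorithm exists for this class once there are three sources.

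*Proof.* We begin with the upper bound. For $j<K$, let $f_j(x)$ be minus the sum of the $j$ smallest coordinates of $x$, and let $f_K(x):=\sum_j(1-x_j)^2$. These functions are continuous and convex, and $f_K$ is strongly convex. The first $K-1$ levels fix all sorted coordinates except the largest, and the last level maximizes that one. Hence the allocation is the unique point of $S_K$.

Put $\lambda_{s+1}:=1/n_s$ for $1\le s\le K-1$, and define $h_j$ and $z_j$ for $j\ge1$ as in Section 3. Let $m:=(n_1\cdots n_{K-1})^2$. Query all points of $\{0,1/m,\dots,1\}^K$. Among those fixed by every $T^{(i)}$, output a point $z$ with the smallest value of $h_1$. Rounding $z_1$ down gives a feasible grid point, so

$$m^{-1/2}\|z-z_1\|^2\le h_1(z)-h_1(z_1)\le L\sqrt K/m,$$

where $L$ is a Lipschitz constant of $h_1$ on the cube that is independent of the parameters. Thus $z-z_1\to0$ as $n_1\to\infty$. For $j\ge1$, Lemmas 3.1 and 3.2 do not use differentiability. The successive limits are therefore $z_2,\dots,z_K$.

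For the lower bound, we may assume $K\ge3$. Let $A\subset\Delta$ be $\Pi^0_{K-1}$ but not $\Sigma^0_{K-1}$, and take $Z(a)\in\mathcal K_K$ from Lemma 4.1. For $t\in[0,1]$, define

$$\Lambda_t(z)_j:=\frac{3j-z_j+t/2}{3K+1},\qquad C(a,t):=\{x\ge0:\ x\le\Lambda_t(z)\text{ for some }z\in Z(a)\}.$$

The sets $C_{(a,b)}:=C(a,\varphi(b))$ form an admissible family of capacity regions. Let $T^{(1)}:=T_\omega$ be given by Lemma 4.3, and let the other mappings be $\mathrm{Id}$.

We verify the hypothesis of Lemma 4.4. Fix $a$ and $x$. Where $x\notin C_{(a,b)}$, the answer is locally constant by Lemma 4.3. If $x\in C(a,t)$ for some $t\in[0,1]$, let $t_0$ be the least such $t$. When $\varphi(b)>t_0$, the point $x$ lies strictly below a point of $\Lambda_{\varphi(b)}(Z(a))$ in every coordinate. By continuity of $Z$ and $\varphi$, we then have $T_\omega(x)=x$ for all $\omega$ near $(a,b)$. The remaining case, $\varphi(b)=t_0$, has probability zero.

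The max-min fair allocation of $C(a,t)$ is not dominated by another feasible point, so it belongs to $\Lambda_t(Z(a))$. All points of that set have increasing coordinates. Hence the allocation is $\Lambda_t(\operatorname{lex}Z(a))$. By (4.2), it satisfies

$$(3K+1)x_K\ge3K\quad(a\in A),\qquad(3K+1)x_K\le3K-\tfrac12\quad(a\notin A).$$

Choose a continuous $\psi\colon\mathbb R^K\to[0,1]$ that equals $0$ on the first of these half-spaces and $1$ on the second. A tower of height $K-2$ would make $A=\{\Phi<1/2\}$ a $\Sigma^0_{K-1}$ set, a contradiction. $\square$

## 6. Conclusion and Future Work

We determined the number of nested limits needed for hierarchical convex optimization over common fixed point sets, in the dimensions listed in Theorem 4.1. With a strongly convex last objective and no error bounds, $k$ objectives need exactly $k$ limits. Each Hölder error bound at one of the levels $0,\dots,k-2$ saves exactly one of them. A last objective that is only convex, or only strictly convex in infinite dimensions, costs one more limit unless level $k-1$ is regular. A broadcast algorithm in which each user evaluates only its own data attains these numbers, and neither central access to all evaluations nor randomization improves on them.

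Two questions remain open. Our lower bounds use a dimension that grows with $k$, and we have not determined the least height when the dimension is small compared with the number of levels. Our results also concern the worst case over all objectives. It would be useful to express the least height for a given list $f_1,\dots,f_k$ in terms of the geometry of its level sets.
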